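# Limiting Behavior of the Strength of a Bundle of Filaments under k Nearest Neighbor Load Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ filaments occupy a periodic lattice of dimension $d\le 3$, and let the load applied at each site be divided equally among the survivors of its $k$ nearest filaments. The strengths are i.i.d. with a continuous distribution function $G$ and an exponential moment, and $x(1-G(x))$ has a unique, smooth and nondegenerate maximum $\theta$. The case $k=n$ is Daniels' bundle. We show that the strength per filament tends to $\theta$ if and only if $k/\log n\to\infty$, and that Daniels' central limit theorem holds if and only if $k/n^{1-d/8}\to\infty$. At the second threshold the limit law is not normal. It is that of the solvability threshold of $\Delta u+u^2+W\le\lambda$ on a torus, where $W$ is white noise. Between the two thresholds the strength falls short of $\theta$, asymptotically, by an identified constant times $\{k^{-1}\log(n/k^{8/(8-d)})\}^{4/(8-d)}$. Its fluctuations there are of Gumbel type provided $k\ge(\log n)^{82}$.

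*Mathematics Subject Classification.* Primary 60F05, 60K10; secondary 60G70, 62G30.

*Key words and phrases.* Bundle strength; local load sharing; nearest neighbors; conditional sample function; white noise; size effect.

## 1. Introduction

Consider $n$ parallel filaments with independent strengths $X_1,\dots,X_n$, each with distribution function $G$. If all survivors take the same share of the load, the strength of the bundle per filament is $\sup_x x(1-\hat F_n(x))$, where $\hat F_n$ is the empirical distribution function. Daniels (1945) proved that this is asymptotically normal about $\theta=\sup_x x(1-G(x))$. His theorem was extended by Sen, Bhattacharyya and Suh (1973), Phoenix and Taylor (1973) and Smith (1982).

In a bonded material the load of a broken filament stays near the break. When it goes to the adjacent survivors, the strength decreases with the size of the bundle; see Harlow and Phoenix (1978) and Kuo and Phoenix (1987). How widely, then, must the load be shared for Daniels' theory to apply, and what replaces that theory when it fails? Intermediate rules have been studied mainly by simulation, for example by Hidalgo et al. (2002). Biswas, Roy and Ray (2015) observed, for a rule different from ours, a change in the mode of failure on a line at range $n^{2/3}$. Curtin (1998) proposed that a bundle with local sharing behaves like its weakest Daniels sub-bundle of some characteristic size. We know of no rigorous limit theorem that covers the passage from local to equal sharing.

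Our starting point is the paper of Zhou and Sen (2011). They attach a concomitant variate to each filament, form the $k$ nearest neighbor estimator $G_{nk}(x|y)$ of the conditional distribution, and obtain Gaussian limits for

$$\hat\theta_n(y)=\sup_x x\{1-G_{nk}(x|y)\}\tag{1.1}$$

and for more general extrema. Take the variate to be the position of the filament. Then (1.1) is the strength that the $k$ filaments nearest to $y$ would have if they were cut out of the bundle. We leave them in the bundle, so that overlapping neighborhoods exchange load. The strength $B_n^*$ of the whole bundle is again an extremum of a conditional sample function, but the number $x$ is replaced by a function of position.

We treat identically distributed strengths on a periodic lattice of dimension $d\le3$, under conditions [A1] and [A2] below. A tape has $d=1$ and the cross-section of a cable has $d=2$. The main theorem approximates $B_n^*$ by one functional of white noise whenever $k/\log n\to\infty$. Among its consequences are the following.

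| | $d=1$ | $d=2$ |
|---|---|---|
| Daniels' normal law holds exactly when | $k\gg n^{7/8}$ | $k\gg n^{3/4}$ |
| Order of $\theta-B_n^*$ when $k$ is a smaller power of $n$ | $(\log n/k)^{4/7}$ | $(\log n/k)^{2/3}$ |

The equation $\Delta u+u^2+W=\lambda$ behind these exponents, and its critical dimension 8, are known from nonrigorous work on glasses and random field magnets. See Franz et al. (2011), Rizzo (2014) and Nandi, Biroli and Tarjus (2016). Here it is derived from the bundle, and its solvability threshold is analyzed.

Section 2 defines the bundle and the limiting functional. Section 3 states the main theorem and its corollaries. The proofs are in section 4.

## 2. The Nearest Neighbor Bundle and the Limiting Functional

### 2.1 The strength as an extremum

Let $d\in\{1,2,3\}$. The filaments occupy the sites of $(\mathbb Z/L\mathbb Z)^d$, so $n=L^d$. Functions of the site are also regarded as periodic functions on $\mathbb Z^d$. We write $|\cdot|$ for distance in the maximum norm and $\|\cdot\|$ for the supremum norm of a function. For an integer $R=R_n$ with $3\le 2R+1\le L$, put

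$$\mathcal N_j=\{i:|i-j|\le R\},\qquad k=(2R+1)^d,\qquad Pf(j)=k^{-1}\sum_{i\in\mathcal N_j}f(i).$$

A load $\sigma$ is applied at each site $j$ and is divided equally among the survivors in $\mathcal N_j$. If $A$ is the set of survivors, filament $i$ therefore carries $\sigma P(1/P\mathbf 1_A)(i)$. This rule conserves load and is monotone in the sense of Harlow, Smith and Taylor (1983). With $1/0=\infty$, failures proceed by

$$A_0=\{\text{all sites}\},\qquad x_r=\sigma P(1/P\mathbf 1_{A_r}),\qquad A_{r+1}=\{i:X_i\ge x_r(i)\}.\tag{2.1}$$

The sets $A_r$ decrease to a final set $A$. The bundle *sustains* $\sigma$ if $A$ meets every $\mathcal N_j$. Its *strength* $B_n^*$ is the supremum of the loads that it sustains. For $k=n$ this is Daniels' definition.

For a function $x$ of the site, let $\mathbf 1(X\ge x)$ denote $i\mapsto\mathbf 1(X_i\ge x(i))$. Put $G_{nk}(x|j)=1-P\mathbf 1(X\ge x)(j)$. For constant $x$ this is the left-continuous nearest neighbor estimator.

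**Proposition 1.** *The bundle sustains $\sigma$ if and only if some positive function $v$ satisfies $v\cdot P\mathbf 1(X\ge Pv)\ge\sigma$ at every site. Hence*

$$B_n^*=\sup_v\min_j\ v(j)\{1-G_{nk}(Pv|j)\}.$$

Proof: If $\sigma$ is sustained, take $v=\sigma/P\mathbf 1_A$. Conversely, given $v$, induction in (2.1) shows that $A_r\supset\{i:X_i\ge Pv(i)\}$ and $x_r\le Pv$ for all $r$. ∎

Write $\bar G=1-G$ and $h(x)=x\bar G(x)$. Our conditions are these.

**[A1]** The $X_i$ are positive and i.i.d., $G$ is continuous, and $Ee^{c_0X_i}<\infty$ for some $c_0>0$.

**[A2]** The function $h$ attains its maximum $\theta$ at a single point $x^*$. It is three times continuously differentiable near $x^*$, and $h''(x^*)<0$.

They hold for the uniform law on $[0,1]$ and for Weibull laws of shape at least 1. Define

$$p=\bar G(x^*),\quad \nu^2=\frac{1-p}{p},\quad a=-\frac{x^{*2}h''(x^*)}{2\theta},\quad s^2=\frac{R(R+1)}3,\quad \alpha=\frac4{8-d},$$

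$$N=\Big(\frac{s^4}{a\nu}\Big)^{2d/(8-d)}\sim(144a\nu)^{-2d/(8-d)}\,k^{2\alpha}\qquad(k\to\infty).\tag{2.2}$$

Here $0<p<1$, and $\theta^2\nu^2$ is the variance in Daniels' theorem.

### 2.2 A functional of white noise

On the torus $\mathbb R^d/T\mathbb Z^d$, consider distributions $f=(1-\Delta)g$ with $g$ continuous, and put $\|f\|_*=\|g\|$. Define

$$\Lambda(f)=\inf\{\lambda:\ \Delta u+u^2+f\le\lambda\ \text{ for some continuous }u\},$$

where the inequality is between distributions. Since $d\le3$, standard white noise $W$ is almost surely such an $f$ (Lemma 1). We write $\Lambda_T=\Lambda(W)$. For smooth $\rho\ge0$, let

$$J(\rho)=\int_{\{\rho>0\}}(\Delta\rho)^2/\rho.$$

**Proposition 2.** *The functional $\Lambda$ is convex, and is Lipschitz on $\|\cdot\|_*$-bounded sets. Moreover*

$$\Lambda(f)=\sup_\rho\{\langle f,\rho\rangle-\tfrac14J(\rho)\},\tag{2.3}$$

*where $\rho$ ranges over all smooth probability densities, or only over the positive ones.*

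Let $\mu=\sup\{\|\rho\|_2-\frac14J(\rho)\}$, taken over smooth, compactly supported probability densities on $\mathbb R^d$. It depends only on $d$, and we shall see that $0<\mu<\infty$.

**Theorem 1.** *(a) As $T\to0$, $T^{d/2}\Lambda_T$ converges in law to a standard normal variable.*

*(b) The law of $\Lambda_T$ is continuous in $T$. For each $T$,*
$$\liminf_{t\to\infty}t^{-(2-d/4)}\log\Pr(\Lambda_T>t)>-\infty,$$
*so $\Lambda_T$ is not normal.*

*(c) Let $b_T$ be the $e^{-1}$-quantile of $\Lambda_T$, and let $c_T=2\alpha\mu(2d\log T)^{\alpha-1}$. As $T\to\infty$,*
$$b_T\sim\mu(2d\log T)^\alpha,\qquad \Pr\{(\Lambda_T-b_T)/c_T\le t\}\to\exp(-e^{-t}).$$

## 3. Limiting Behavior of the Bundle Strength

All limits are taken as $n\to\infty$. Put

$$T=(n/N)^{1/d},\qquad V_n=\frac{N^{1/2}(\theta-B_n^*)}{\theta\nu},\qquad \delta=\max\Big\{\Big(\frac{\log n}k\Big)^\alpha,\Big(\frac{\log n}n\Big)^{1/2}\Big\}.$$

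The main result is the following.

**Theorem 2.** *Assume [A1], [A2] and $k/\log n\to\infty$. For each $n$ the strengths can be coupled with a white noise so that, with probability tending to one,*

$$|\theta-B_n^*-\theta\nu N^{-1/2}\Lambda_T|\le C\delta^{41/40}.$$

*The constant $C$ depends only on $G$ and $d$.*

For shorter ranges the strength does not approach $\theta$.

**Theorem 3.** *Assume [A1], [A2] and $k=O(\log n)$. Then $\Pr(B_n^*\le\theta-c)\to1$ for some $c>0$.*

**Corollary 1.** *Assume [A1] and [A2].*

*(a) If $n/N\to0$, then $n^{1/2}(B_n^*-\theta)/(\theta\nu)$ is asymptotically standard normal.*

*(b) If $T\to T_0\in(0,\infty)$, then $V_n$ converges in law to $\Lambda_{T_0}$.*

*(c) If $n/N\to\infty$ and $k/\log n\to\infty$, then*
$$\theta-B_n^*=(1+o_p(1))\,\theta\nu\mu\,(144a\nu)^{d/(8-d)}\Big\{\frac{2\log(n/N)}k\Big\}^{4/(8-d)}.$$

*(d) If $n/N\to\infty$ and $k\ge(\log n)^{82}$, then $\Pr\{(V_n-b_T)/c_T\le t\}\to\exp(-e^{-t})$.*

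**Corollary 2.** *Under [A1] and [A2], $B_n^*\to\theta$ in probability if and only if $k/\log n\to\infty$. The conclusion of Corollary 1(a) holds if and only if $k/n^{1-d/8}\to\infty$.*

Remarks: (1) The bundle is stronger than its weakest neighborhood. Let $k\asymp n^b$ with $0<b<1$. Daniels' theorem, applied to disjoint neighborhoods, gives $k^{1/2}(\theta-\min_j\hat\theta_n(j))\to\infty$ in probability. By Corollary 1, however, $k^{1/2}(\theta-B_n^*)\to0$.

(2) The number $N\asymp k^{8/(8-d)}$ is a characteristic size of the kind Curtin proposed. It is much larger than $k$, and a bundle of this size is already not Gaussian.

(3) The exponents $41/40$ and $82$ have not been optimized. We do not identify the limit of $B_n^*$ for $k\asymp\log n$, and we do not treat strength laws that vary with position.

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. "W.h.p." means with probability tending to one.

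### 4.1 Preliminary results

We use four known results. Here $\Phi$ is the standard normal distribution function.

**(F1)** (Dudley's entropy bound and its tail form.) Let $y$ range over a cube of side at most $m$, where $m\ge2$. Suppose $\|\phi_y\|_2\le V$ and $\|\phi_y-\phi_{y'}\|_2^2\le m^CV^2|y-y'|$. Then $\sup_y|\langle W,\phi_y\rangle|\le C'V\sqrt{\log m}$ with probability at least $1-1/m$. The same holds if $W$ is replaced by a step function with independent, bounded, centered values on unit cubes.

**(F2)** (Ehrhard 1983.) If $Y$ is an almost surely finite supremum of countably many affine functions of $W$, then $t\mapsto\Phi^{-1}(\Pr(Y\le t))$ is concave.

**(F3)** (Borell 1975.) Suppose $\Pr(W\in E)\ge1/2$ and $z>0$. With probability at least $\Phi(z)$, $W=W'+\phi$ for some $W'\in E$ and $\|\phi\|_2\le z$.

**(F4)** (Komlós, Major and Tusnády 1975.) A sum of $m$ bounded, centered i.i.d. variables can be coupled with a normal variable of the same mean and variance so that they differ by more than $C\log m+t$ with probability at most $Ce^{-ct}$.

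**Lemma 1.** *On a torus of any side $L$, and for any $\ell>0$, the field $g=(1-\ell^2\Delta)^{-1}W$ satisfies*
$$Eg(y)^2\le C(\ell^{-d}+L^{-d}),\qquad E(g(y)-g(y'))^2\le C\ell^{-d-1}|y-y'|.$$
*In particular it has a continuous version.*

Proof: The zero frequency contributes $L^{-d}$ to the variance and nothing to the increments. There are at most $C(L2^j/\ell)^d$ nonzero frequencies of length at most $2^j/\ell$. With $\epsilon=|y-y'|/\ell$, their contributions are at most constant multiples of

$$\ell^{-d}\sum_{j\in\mathbb Z}2^{jd}\min(1,2^{-4j})\quad\text{and}\quad \ell^{-d}\sum_{j\in\mathbb Z}2^{jd}\min(1,2^{-4j})\min(1,4^j\epsilon^2).$$

For $d\le3$ the two sums are $O(1)$ and $O(\epsilon)$. ∎

We identify a lattice function with the step function that is constant on the unit cubes centered at the sites. As an average of translations, $P$ acts on all functions on $\mathbb R^d/L\mathbb Z^d$. Let $P_0$ be the moving average over a unit cube. Then $\tilde P=P_0P$ is the moving average over a cube of side $2R+1$.

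For $t\ge1$ and a center $j$, let $\rho_t$ be the probability distribution on $\mathbb Z^d$ proportional to $\exp\{-(1+|i-j|_2^2/(R^2t))^{1/2}\}$.

**Lemma 2.** *(a) On the torus, $\rho_t$ and the kernels of $P^t$ and $\tilde P^t$ are bounded by $C(k^{-1}t^{-d/2}+n^{-1})$.*

*(b) For a lattice function $f$, $|P^tf(i)-P^tf(j)|\le C\|f\|\,|i-j|/(R\sqrt t)$. For $q\le4\le t$, the derivatives of order $q$ of the kernel of $\tilde P^t$ have total mass at most $C(R\sqrt t)^{-q}$.*

*(c) On $\mathbb Z^d$, $|(P^2-I)\rho_t|\le C\rho_t/t$, and $\rho_t(i')\le C\rho_t(i)$ for $|i-i'|\le3R$. Within distance $R\sqrt t$ of the center, $\rho_t\ge ck^{-1}t^{-d/2}$.*

Proof: Before periodization, each kernel is a product of $d$ symmetric unimodal laws. Fourier inversion bounds each factor by $C/(R\sqrt t)$. The total variation of such a factor is twice its maximum, and its periodization is at most twice its maximum plus $1/L$. This gives (a) and (b) for the kernels; for $q>1$, split the convolution into $q$ nearly equal parts. The claims about $\rho_t$ follow from its formula, by Taylor expansion and the symmetry of $P$. ∎

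### 4.2 Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** Convexity of $\Lambda$ follows from that of $u^2$. Integrating the defining inequality, and choosing $u=g$, give respectively the two bounds

$$-\|f\|_*\le\Lambda(f)\le\|f\|_*+\|f\|_*^2.\tag{4.1}$$

A convex function that is bounded on a ball is Lipschitz on the concentric ball of half the radius.

Since $\Delta\rho=0$ almost everywhere on $\{\rho=0\}$, we have $\int(u\Delta\rho+u^2\rho)\ge-J(\rho)/4$. This gives "$\ge$" in (2.3). The supremum over positive $\rho$ is therefore convex and satisfies (4.1). By continuity it suffices to prove "$\le$" for smooth $f$.

Let $\lambda<\Lambda(f)$. Consider the continuous functions that exceed $\Delta u+u^2+f-\lambda$ everywhere, for some smooth $u$. They form an open convex set that does not contain 0 and is stable under adding positive functions. The Hahn–Banach theorem gives a probability measure $\pi$ with $\int(\Delta u+u^2+f)\,d\pi\ge\lambda$ for every smooth $u$.

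Replace $u$ by $e^{t\Delta}u$ and use Jensen's inequality. With $\rho=e^{t\Delta}\pi$ we obtain $\int(\Delta u+u^2)\rho\ge\lambda-\int f\,d\pi$. Now take $u=-\Delta\rho/(2\rho)$ and let $t\to0$. ∎

For a density $\rho$, Cauchy–Schwarz gives $\|\Delta\rho\|_1\le\sqrt{J(\rho)}$. Thus, with $g=(1-\Delta)^{-1}W$,

$$\langle W,\rho\rangle\le(1+\sqrt{J(\rho)})\sup_{\operatorname{supp}\rho}|g|.\tag{4.2}$$

The kernel of $(1-\Delta)^{-1}$ belongs to $L^2(\mathbb R^d)$. Hence $\|\rho\|_2\le C(1+\sqrt{J(\rho)})$, and $\mu<\infty$. Dilating a density by $b$ multiplies $\|\rho\|_2$ by $b^{-d/2}$ and $J$ by $b^{-4}$. It follows that $\mu>0$ and that

$$\sup_\rho\{z\|\rho\|_2-\tfrac14J(\rho)\}=\mu z^{2\alpha},\qquad z>0.\tag{4.3}$$

The next inequality is of the kind studied by Jüngel and Matthes (2008).

**Lemma 3.** *A smooth positive probability density on a torus satisfies $\int|\nabla\rho|^2/\rho\le C\sqrt{J(\rho)}$, where $C$ depends only on $d$.*

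Proof: Norms of gradients and Hessians are Euclidean here. Put $\phi=\log\rho$, $S=\int|\nabla\phi|^4\rho$ and $J=J(\rho)$. Then $\Delta\rho/\rho=\Delta\phi+|\nabla\phi|^2$. Bochner's formula and integration by parts give

$$J=\int\{|\nabla^2\phi|^2-\nabla^2\phi(\nabla\phi,\nabla\phi)\}\rho,\qquad \int|\nabla\phi|^2\Delta\rho=-2\int\nabla^2\phi(\nabla\phi,\nabla\phi)\rho.$$

Hence $\int|\nabla^2\phi|^2\rho\le J+\frac12\sqrt{SJ}$, and so $S\le2J+2d(J+\frac12\sqrt{SJ})$. Therefore $S\le CJ$. Finally, $\int|\nabla\phi|^2\rho\le\sqrt S$. ∎

**Proof of Theorem 1(a), (b).** Let $\bar W$ be the spatial mean of $W$, so that $T^{d/2}\bar W$ is standard normal. The choice $u=-\Delta^{-1}(W-\bar W)$ and scaling give

$$0\le\Lambda_T-\bar W\le\|u\|^2=O_p(T^{4-d}).$$

This proves (a).

By scaling, $\Lambda_T$ has the law of $T^{-4}\Lambda(T^{4-d/2}W)$ on the unit torus, which is continuous in $T$. For the tail bound, insert in (2.3) a fixed compactly supported density with $J<\infty$, dilated by $t^{-1/4}$. Then $J(\rho)=O(t)$, while $\langle W,\rho\rangle$ is normal with variance $ct^{d/4}$. ∎

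**Proof of Theorem 1(c).** For an open cube $Q$, let $\Lambda[Q]$ be the supremum in (2.3), with $f=W$, over densities supported in $Q$. Partition the torus into large cubes of side $M'\sim(\log T)^2$, and these into small cubes of side $M\sim\log T$.

*Localization.* We adapt the IMS localization of Schrödinger operator theory (Cycon et al. 1987). For a small cube $Q$, let $3Q$ be its concentric triple. Take a smooth partition of unity $\chi_Q$, supported in $3Q$, with

$$|\nabla\chi_Q|^2\le CM^{-2}\chi_Q,\qquad(\Delta\chi_Q)^2\le CM^{-4}\chi_Q.$$

Normalized fourth powers of bump functions have these properties. Let $\rho$ be a positive density. On expanding the squares, the cross terms cancel because $\sum\chi_Q=1$. By Lemma 3,

$$\sum_QJ(\chi_Q\rho)-J(\rho)=\sum_Q\int\frac{(2\nabla\chi_Q\cdot\nabla\rho+\rho\Delta\chi_Q)^2}{\chi_Q\rho}\le CM^{-2}(1+\sqrt{J(\rho)}).$$

If $\rho$ comes within 1 of the supremum in (2.3), then (4.1) and (4.2) give $\sqrt{J(\rho)}\le C(1+\|g\|)$. By Lemma 1 and (F1), this is $O_p(\sqrt{\log T})$. Since $J$ is homogeneous of degree one,

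$$0\le\Lambda_T-\max_Q\Lambda[3Q]\le O_p((\log T)^{-3/2})=o_p(c_T).$$

With ties broken at random, the maximizing small cube is uniformly distributed. So w.h.p. its triple lies in one large cube $Q'$. Consequently

$$\Lambda_T=\max_{Q'}\Lambda[Q']+o_p(c_T),\tag{4.4}$$

and the maximum is over $m=(T/M')^d$ i.i.d. variables.

*Quantiles.* Let $\varphi_T(z)$ be the $\Phi(z)$-quantile of $\Lambda[Q']$. It is nondecreasing, and it is convex by (F2). Paouris and Valettas (2018) use this consequence of Ehrhard's inequality for another purpose. Put $z_T=(2d\log T)^{1/2}$. We claim that

$$\varphi_T(bz_T)/z_T^{2\alpha}\to\mu b^{2\alpha}\qquad\text{for every }b>0.\tag{4.5}$$

Every density supported in $Q'$ gives $\varphi_T(z)\ge z\|\rho\|_2-J(\rho)/4$. Dilating a near maximizer for $\mu$ proves the lower bound in (4.5).

For the upper bound, Lemma 1 and (F1) show that $\sup_{Q'}|g|\le m_T:=C\sqrt{\log M'}$ with probability at least $1/2$. By (F3), (4.2) and (4.3), for $0<\epsilon<1$,

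$$\varphi_T(z)\le\sup_\rho\{z\|\rho\|_2+m_T(1+\sqrt{J(\rho)})-\tfrac14J(\rho)\}\le(1-\epsilon)^{1-2\alpha}\mu z^{2\alpha}+m_T+m_T^2/\epsilon.$$

Since $m_T^2=O(\log\log T)$, (4.5) follows.

Convexity and (4.5) imply that difference quotients of $\varphi_T$, between points asymptotic to $z_T$, are asymptotic to $2\alpha\mu z_T^{2\alpha-1}=c_Tz_T$. The maximum in (4.4) has the law of $\varphi_T(\Gamma_m)$, where $\Gamma_m$ is the maximum of $m$ independent standard normal variables.

Put $z'=\Phi^{-1}(1-1/m)\sim z_T$. Then $z_T(\Gamma_m-z')$ has the Gumbel limit, and hence so has $(\Lambda_T-\varphi_T(z'))/c_T$. In particular $b_T=\varphi_T(z')+o(c_T)\sim\mu z_T^{2\alpha}$. ∎

### 4.3 Proof of Theorem 2

Rescale the strengths so that $x^*=1$, and hence $\theta=p$. Write $\sigma=p(1-\lambda)$ and $F=\bar G/p$. By [A2] there is $\varepsilon_0\in(0,1/2)$ such that $F(1+\varepsilon_0)>0$ and

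$$F(1+t)=1-t+(1-a)t^2+O(|t|^3),\qquad|t|\le\varepsilon_0.\tag{4.6}$$

Let $\tau$ be an odd integer nearest to $\delta^{-2/5}$. Put

$$\gamma=(\log n/k)^{1/2},\qquad\beta_t=\gamma t^{-d/4}+\delta,\qquad e_n=\delta^{41/40},\qquad K=\tilde P^\tau.$$

For large $n$ we have $\delta\le\gamma\le\delta^{1-d/8}\le\delta^{5/8}$. It follows that $\beta_\tau\le C\delta^{37/40}$ and $R^{-1}\le C\delta^{5/12}$. Thus

$$\gamma/\tau+\tau^{-3}+\gamma^2+\beta_\tau(\delta^{1/8}+\beta_\tau+\tau^{-1/2}+R^{-1})\le Ce_n.\tag{4.7}$$

Let $Z_i(x)=\mathbf 1(X_i\ge x)/\bar G(x)$ and $\xi_i=1-Z_i(1)$. The $\xi_i$ have mean 0 and variance $\nu^2$. On the torus of side $L$, define

$$\mathcal L(f)=\inf\{\lambda:\ s^2\Delta U+aU^2+f\le\lambda\text{ for some continuous }U\},\qquad\lambda_W=\mathcal L(\nu W).$$

The substitution $U(y)=s^2a^{-1}N^{-2/d}u(N^{-1/d}y)$ and (2.2) show that $\lambda_W=\nu N^{-1/2}\Lambda_T$ for the rescaled noise. We must therefore prove that w.h.p.

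$$|1-B_n^*/p-\lambda_W|\le Ce_n.\tag{4.8}$$

Lemmas 4–6 describe the noise. Lemmas 7–9 show that a sustained load near $\theta$ is spread almost evenly. Lemma 10 supplies a barrier that stops the failures.

**Lemma 4.** *There is a coupling of $W$ with the strengths such that w.h.p., with $f=\nu KW$,*

$$\|f\|\le C\beta_\tau,\qquad\|P^\tau\xi-f\|+\|KP\xi-f\|\le Ce_n,\tag{4.9}$$

$$|\lambda_W|\le C\delta,\qquad|\mathcal L(f)-\lambda_W|+|\mathcal L((1+\delta^{1/40})\nu W)-\lambda_W|\le Ce_n.\tag{4.10}$$

Proof: Partition the lattice into boxes with sides between $R$ and $2R$, and let $\Pi$ average over each box. Apply (F4) independently in the boxes, and generate $W$ given its integrals over them. Then w.h.p. $\|\Pi(\xi-\nu W)\|\le C\gamma^2$.

Let $K_y$ be the kernel of $K$ centered at $y$. Poincaré's inequality and Lemma 2 give

$$\|(I-\Pi)K_y\|_2\le CR\|\nabla K_y\|_2\le C\tau^{-1/2}\beta_\tau/\sqrt{\log n}.$$

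Apply (F1) to $K(I-\Pi)\xi$ and $K(I-\Pi)W$. By (4.7), w.h.p. $\|K\xi-f\|\le Ce_n$.

Hoeffding's inequality gives $\|P^{(\tau-1)/2}\xi\|\le C\beta_\tau$ w.h.p. By Lemma 2(b), the values of $P^\tau\xi$ at $y$ and $y'$ then differ by at most $C\beta_\tau(1+|y-y'|)/(R\sqrt\tau)$. Now $K=P_0^\tau P^\tau$, the mean displacement under $P_0^\tau$ is $O(\sqrt\tau)$, and that under $P$ is at most $R$. So $K\xi$ and $KP\xi$ are both within $C\beta_\tau(R^{-1}+\tau^{-1/2})$ of $P^\tau\xi$. This proves (4.9).

Put $\ell=s\delta^{-1/4}$. As in (4.1), with the choice $U=\delta^{-1/2}g$,

$$-\|g\|\le\mathcal L(g-\ell^2\Delta g)\le\|g\|+a\|g\|^2/\delta.$$

By convexity, this function of $g$ has a Lipschitz constant independent of $n$ on $\{\|g\|\le C\delta\}$. Take $g=\nu(1-\ell^2\Delta)^{-1}W$. We have $\ell^{-d}\log n\le C\delta^2$, and by Lemma 1,

$$E(Kg-g)^2\le C\ell^{-d}R\sqrt\tau/\ell\le C\ell^{-d}\delta^{1/20}.$$

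Lemma 1 and (F1) now give $\|g\|\le C\delta$ and $\|Kg-g\|\le Ce_n$ w.h.p. This proves (4.10). ∎

The loads in (2.1) depend on the strengths, so we need noise bounds at random thresholds. An *exploration* is a sequence $x_0\le x_1\le\cdots$ of $[0,\infty]$-valued functions of the site. We require that $x_0$ be deterministic and that $x_{r+1}$ be determined by the sets $\{i:X_i\ge x_{r'}(i)\}$, $r'\le r$. The sequence (2.1) is an example. Put

$$\zeta_r(i)=1-Z_i\big(x_r(i)\wedge(1+\varepsilon_0)\big).$$

**Lemma 5.** *With probability at least $1-n^{-2}$ a given exploration is regular, in the following sense. For all $r$, all integers $1\le t\le n$, all sites $j,l,l'$ and all centers of $\rho_t$,*

$$\Big|\sum_{i\in\mathcal N_j\cap\mathcal N_l\cap\mathcal N_{l'}}\zeta_r(i)\Big|\le C\gamma k,\qquad\|P^t\zeta_r\|+|\langle\rho_t,P\zeta_r\rangle|\le C\beta_t,\tag{4.11}$$

$$\|P^\tau(\zeta_r-\xi)\|\le Ce_n\quad\text{whenever }\|x_r-1\|\le\delta^{1/4}.\tag{4.12}$$

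Proof: We use the classical fact that $Z_i(x)$ is a martingale in $x$ (see Shorack and Wellner 1986). Let $\mathcal F_r$ be generated by the sets revealed up to stage $r$ and by the strengths of the filaments outside them. Prescribing those sets confines each $X_i$ to a deterministic interval. Hence, given $\mathcal F_r$, the strength of a survivor has law $G$ conditioned on $[x_r(i),\infty)$. Therefore $E[Z_i(b)|\mathcal F_r]=Z_i(b\wedge x_r(i))$ for $b\le1+\varepsilon_0$.

Let $\phi_i\ge0$ be deterministic weights with $\sum\phi_i\le1$, and let $b_1<b_2\le1+\varepsilon_0$. Then

$$\sum_i\phi_i\{Z_i(b_2\wedge x_r(i))-Z_i(b_1\wedge x_r(i))\}$$

is the Doob martingale of a sum of independent, bounded, centered variables. By Doob's inequality, the Hoeffding and Bernstein bounds for that sum hold for the supremum over $r$. Put $V=(\log n\cdot\max\phi_i)^{1/2}$. Outside an event of probability $n^{-7}$, we obtain these bounds.

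- For $b_1=0$ and $b_2=1+\varepsilon_0$, the martingale is bounded by $CV$.
- For $b_1=1-\delta^{1/4}$ and $b_2=1+\delta^{1/4}$, it is bounded by $C(\delta^{1/8}V+V^2)$. Indeed, $Z_i(b_2)-Z_i(b_1)$ has variance $1/\bar G(b_2)-1/\bar G(b_1)\le C\delta^{1/4}$.

There are $O(n^3)$ systems of weights in (4.11). The first bound and Lemma 2(a) prove (4.11). Apply the second bound to the given exploration and to the constant one $x_r\equiv1$, and subtract. With (4.7), this proves (4.12). ∎

Choose $C_0$ so that (4.10) gives $|\lambda_W|\le(C_0-1)\delta$. From now on $\lambda$ belongs to the *grid* of multiples of $e_n$ in $[-C_0\delta,C_0\delta]$. The grid has fewer than $n$ points, and we use two explorations for each. W.h.p. all of them are regular and (4.9), (4.10) hold. We work on this event. Define

$$\mathcal Eu=(P^2-I)u+u^2-(1-a)P[(Pu)^2].$$

**Lemma 6.** *If $\|u\|\le M\le\varepsilon_0$, then*

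$$\frac1{1+u}-P[F(1+Pu)]=\mathcal Eu+O(M^3).\tag{4.13}$$

*If also $x_r=1+Pu$ at some stage of a regular exploration, then*

$$\frac1p\Big\{\frac\sigma{1+u}-P\mathbf 1(X\ge x_r)\Big\}=\frac1{1+u}-P[F(1+Pu)]+P\zeta_r-\lambda+O(\gamma M+M^3).\tag{4.14}$$

Proof: Formula (4.13) follows from (4.6). For (4.14), note that $\mathbf 1(X\ge x_r)/p=F(x_r)(1-\zeta_r)$ and $|\lambda|M\le C\gamma M$. By (4.6), it remains to bound $P[\zeta_rPu]$ and $P[\zeta_r(Pu)^2]$. We have

$$P[\zeta_rPu](j)=k^{-2}\sum_lu(l)\sum_{i\in\mathcal N_j\cap\mathcal N_l}\zeta_r(i).$$

At most $2^dk$ sites $l$ contribute, so this is $O(\gamma M)$ by (4.11). Triple intersections give $P[\zeta_r(Pu)^2]=O(\gamma M^2)$ in the same way. ∎

Suppose that $\sigma\ge p/2$ is sustained, with final set $A$. Put

$$w=P\mathbf 1_A/\sigma,\qquad z=Pw,\qquad u=1/w-1.\tag{4.15}$$

The final loads are $1+Pu$. Both $w$ and $z$ take values in $(0,2/p]$ and have Lipschitz constant $C/R$. By [A1] we can fix $b_0\ge2$ with

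$$E\exp\{c_0X\mathbf 1(X>b_0)\}\le\exp(c_0p/2^{d+2}).$$

**Lemma 7.** *For each $\eta>0$ and each site $j$ there is an event $E_j$, depending only on the strengths within distance $2R$ of $j$, with $\Pr(E_j)\ge1-C_\eta e^{-c_\eta k}$. On $E_j$, every sustained $\sigma\ge p/2$ satisfies*

$$\sigma w(j)\le P[\bar G(1/z)](j)+\eta,\qquad\max_{|i-j|\le2R}z(i)\ge1/b_0.\tag{4.16}$$

Proof: Let $E_j$ be the event that both of the following hold.

1. $P\mathbf 1(Xz'\ge1)(j)\le P[\bar G(1/z')](j)+\eta$ for every $z'$ with values in $[0,2/p]$ and Lipschitz constant $C/R$.
2. $\sum_{|i-j|\le2R}X_i\mathbf 1(X_i>b_0)<kp/2$.

On $\mathcal N_j$, the functions $z'$ can be approximated from above, to any fixed accuracy, by a family whose size is bounded independently of $R$. Also $t\mapsto\bar G(1/t)$ is uniformly continuous. Hoeffding's inequality therefore bounds the failure probability of the first condition. The exponential Markov inequality bounds that of the second by $e^{-c_0pk/4}$.

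By Jensen's inequality the final loads satisfy $P(1/w)\ge1/z$. So $A\subset\{Xz\ge1\}$, which gives the first claim. The load $k\sigma$ applied in $\mathcal N_j$ is carried by survivors within distance $2R$ of $j$. If $z<1/b_0$ throughout that region, they all have strength above $b_0$, and the second condition is violated. ∎

The next two lemmas are lattice versions of the test function method for semilinear inequalities (Mitidieri and Pohozaev 2001). Both depend on $d<4$.

**Lemma 8.** *For each $\varepsilon>0$, w.h.p. every sustained load on the grid has $\|u\|\le\varepsilon$.*

Proof: Since $\log n=o(k)$, w.h.p. all the $E_j$ occur. Put $\omega(z)=z-F(1/z)=z\{1-h(1/z)/p\}$. By [A2], and because $h(x)\to0$ as $x\to\infty$, we have $\omega(z)\ge cz(1-z)^2$ on $(0,2/p]$. For large $n$, (4.16) gives $w\le P[z-\omega(z)]+C\eta$. Applying $P$,

$$P^2\omega(z)\le(P^2-I)z+C\eta.\tag{4.17}$$

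If $z(i)\ge1/(2b_0)$, then $(1-z(i))^2\le C\omega(z(i))$. Otherwise, (4.16) and the Lipschitz bound give a cube of side $cR$, within distance $3R$ of $i$, on which $1/(4b_0)\le z\le3/(4b_0)$. On that cube $\omega(z)\ge c$. In both cases,

$$(1-z(i))^2\le C\omega(z(i))+Ck^{-1}\sum_{|l-i|\le3R}\omega(z(l)).$$

Put $S=\langle\rho_t,(1-z)^2\rangle$, and sum (4.17) against $\rho_t$. Lemma 2(c) gives

$$cS\le\langle(P^2-I)\rho_t,z-1\rangle+C\eta\le C\sqrt S/t+C\eta.$$

So $S\le C(t^{-2}+\eta)$. If $|1-z|\ge\varepsilon'$ at the center of $\rho_t$, the Lipschitz bound gives $S\ge c\varepsilon'^{\,2+d}t^{-d/2}$. These inequalities are incompatible if we take $t$ large and then $\eta\le\varepsilon'$ small. Hence $\|1-z\|\le\varepsilon'$.

The function $1+C\varepsilon'-w$ is now nonnegative. It has Lipschitz constant $C/R$, and its $P$-averages are $O(\varepsilon')$. It is therefore $O(\varepsilon'^{\,1/(d+1)})$. Since $\varepsilon'$ is arbitrary, the lemma follows. ∎

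At the final stage of (2.1) the left side of (4.14) vanishes. So, with $M=\|u\|$ and $\zeta$ the final noise,

$$\mathcal Eu+P\zeta=\lambda+O(\gamma M+M^3).\tag{4.18}$$

**Lemma 9.** *W.h.p. every sustained load on the grid has $\|u\|\le C\sqrt\delta$.*

Proof: Suppose that $M\ge D\sqrt\delta$ for a large constant $D$. Since $\gamma\le\delta^{1-d/8}$,

$$\gamma\le M/D,\qquad\beta_t\le D^{-1}M^2\{(Mt)^{-d/4}+1\}.\tag{4.19}$$

By (4.18), $(I-P^2)u=P\zeta+O(M^2)$. Iterate this $t=\lceil c_1/M\rceil$ times, where Lemma 8 allows us to assume $M\le c_1\le1$. By (4.11) and (4.19),

$$\|u-P^{2t}u\|\le CtM^2+C\sum_{l\le2t}\beta_l\le C(c_1+D^{-1})M\le M/4$$

if $c_1$ is small and $D$ is large. Fix such a $c_1$. Let $j$ be a site with $|u(j)|=M$. By Lemma 2(b), $|u|\ge M/4$ within distance $cR/\sqrt M$ of $j$.

Now take $t'=\lceil H/M\rceil$ with $H$ large, center $\rho_{t'}$ at $j$, and put $S=\langle\rho_{t'},u^2\rangle$. Then

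$$S\ge cM^2H^{-d/2}.$$

Since $0\le P[(Pu)^2]\le P^2(u^2)$ and $P^2\rho_{t'}\le(1+C/t')\rho_{t'}$, we have

$$\langle\rho_{t'},\mathcal Eu\rangle\ge\tfrac12\min(a,1)S-C\sqrt S/t'.$$

Together with (4.11), (4.18) and (4.19), this gives

$$S\le CM^2(H^{-2}+D^{-1}+M).$$

Choose $H$ large, then $D$ large, and then $\varepsilon$ in Lemma 8 small. Since $d/2<2$, the two bounds on $S$ contradict each other. ∎

**Lemma 10.** *Put $a'=a(1+\delta^{1/40})$. There is a $C^4$ function $U$ with*

$$s^2\Delta U+a'U^2+f\le\lambda_W+Ce_n,\qquad\|\partial^qU\|\le C_1\tau^{-1}(R\sqrt\tau)^{-q}\quad(0\le q\le4),$$

*where $C_1$ is a deterministic constant.*

Proof: Take a nearly optimal function in the definition of $\mathcal L((1+\delta^{1/40})\nu W)$, and divide it by $1+\delta^{1/40}$. By (4.10), the result $U_0$ satisfies $s^2\Delta U_0+a'U_0^2+\nu W\le\lambda_W+Ce_n$. Put $U=KU_0$. Then

$$s^2\Delta U+a'K(U_0^2)+f\le\lambda_W+Ce_n,\tag{4.20}$$

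and $K(U_0^2)\ge U^2$ gives the first claim.

Let $M^2$ be the largest mean of $U_0^2$ over a cube of side $R\sqrt\tau$ in $\mathbb R^d$. By unimodality, the maxima of the kernel of $\tilde P^{(\tau-1)/2}$ over a tiling by such cubes sum to $O((R\sqrt\tau)^{-d})$. Hence $\|\tilde P^{(\tau-1)/2}U_0\|\le CM$. By Lemma 2(b), $\|\partial^qU\|\le CM(R\sqrt\tau)^{-q}$.

Average $K(U_0^2)$ over a fixed large multiple of the maximizing cube. Chebyshev's inequality for the kernel shows that $\|K(U_0^2)\|\ge cM^2$. Since $\|f\|+|\lambda_W|+e_n\le C\tau^{-2}$, (4.20) gives $cM^2\le CM/\tau+C\tau^{-2}$. Thus $M\le C/\tau$. ∎

We now prove (4.8) in two parts. The kernel of $P^2$ is symmetric, with uncorrelated coordinates of variance $2s^2$. So for any $C^4$ function $U$,

$$(P^2-I)U=s^2\Delta U+O(R^4\|\partial^4U\|).\tag{4.21}$$

*Part 1: a sustained load has $\lambda\ge\lambda_W-Ce_n$.* Let $u$ be as in (4.15), and put $\tilde U=Ku$. By Lemma 9, $\|u\|\le1/\tau$. Lemma 2(b) and (4.21) give

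$$K(P^2-I)u=s^2\Delta\tilde U+O(\tau^{-3}).$$

They also give $\|K(P^2-I)\phi\|\le C\|\phi\|/\tau$ for every bounded $\phi$. Therefore $K(u^2)\ge KP[(Pu)^2]-C\tau^{-3}$. By Jensen's inequality,

$$K\{u^2-(1-a)P[(Pu)^2]\}\ge a(KP^2u)^2-C\tau^{-3}\ge a\tilde U^2-C\tau^{-3}.$$

By (4.9) and (4.12), $KP\zeta=f+O(e_n)$. Applying $K$ to (4.18), we get $s^2\Delta\tilde U+a\tilde U^2+f\le\lambda+Ce_n$. Hence $\mathcal L(f)\le\lambda+Ce_n$, and (4.10) gives the claim.

*Part 2: if $\lambda>\lambda_W+C_2e_n$ with $C_2$ large, the load is sustained.* Put $\kappa=4C_1/\tau$ and $u_0\equiv-\kappa$. At stage $r$ put $x_r=1+Pu_r$. Stop if $\max u_r>\kappa/2$. Otherwise find the first site $j$, in a fixed order, with

$$(1+u_r(j))\,P\mathbf 1(X\ge x_r)(j)<\sigma,$$

and raise $u_r(j)$ by $\delta^2$. If there is no such site, stop; by Proposition 1 the load is then sustained. This is a finite exploration, and $\|u_r\|\le\kappa$ throughout. We must exclude the first kind of stop.

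Let $U$ be the function of Lemma 10. Define the corrector

$$\psi_r=\sum_{l\text{ odd},\ l<\tau}P^l\zeta_r.$$

By (4.9), (4.11) and (4.12),

$$(P^2-I)\psi_r+P\zeta_r=P^\tau\zeta_r=f+O(e_n),\qquad\|\psi_r\|\le C\tau\beta_\tau\le C\delta^{21/40}\le\kappa/4.\tag{4.22}$$

Let $D_r$ be the maximum of $u_r-U-\psi_r$ over the sites. Since $\|U+\psi_r\|\le\kappa/2$, we have $D_0<0$, and it suffices to show that $D_r<0$ for all $r$.

The jumps of $Z_i$ are downward, and $1/\bar G$ is Lipschitz near 1. So $\zeta_{r+1}\ge\zeta_r-C\delta^2$, and hence $D_{r+1}\le D_r+C\tau\delta^2$. Suppose that $r$ is the first stage with $D_r\ge0$. Then $D_r\le Ce_n$. Put $\bar u=U+\psi_r+D_r$. We have $\bar u\ge u_r$, with equality at some site $j$.

Since $u_r(j)>-\kappa$, the value at $j$ has been raised. The thresholds have only increased since its last raise, so

$$(1+u_r(j)-\delta^2)\,P\mathbf 1(X\ge x_r)(j)<\sigma.$$

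The left side of (4.14) is therefore at least $-C\delta^2$ at $j$. Because $F$ is nonincreasing, replacing $u_r$ by $\bar u$ can only increase $1/(1+u)-P[F(1+Pu)]$ at $j$. By (4.13) and (4.7),

$$\lambda\le\mathcal E\bar u(j)+P\zeta_r(j)+Ce_n.\tag{4.23}$$

We bound the two parts of $\mathcal E\bar u$. By (4.21) and (4.22),

$$(P^2-I)\bar u+P\zeta_r=s^2\Delta U+f+O(e_n).$$

Since $R\|\nabla U\|\le C\tau^{-3/2}$, we have $\bar u=U(j)+O(\delta^{21/40})$ within distance $2R$ of $j$. So the quadratic part of $\mathcal E\bar u(j)$ is at most

$$aU(j)^2+C\delta^{21/40}|U(j)|+C\delta^{42/40}\le a'U(j)^2+Ce_n.$$

Now (4.23) and Lemma 10 give $\lambda\le\lambda_W+Ce_n$. This is a contradiction if $C_2$ is large.

By Proposition 1 the sustained loads form an interval. The grid has mesh $e_n$, and it extends a distance $\delta-e_n$ or more on each side of $\lambda_W$. So Parts 1 and 2 prove (4.8). ∎

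### 4.4 Proofs of Theorem 3 and the corollaries

**Proof of Theorem 3.** Again take $x^*=1$. Since $p\ne1$, we have $h(p)<p$, that is, $G(p)>0$. Fix $x_1<p$ with $G(x_1)>0$. By passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. The constants below do not depend on the subsequence.

Every filament carries at least $\sigma$. So $B_n^*\le x_1$ whenever all strengths in some $\mathcal N_j$ are at most $x_1$. For bounded $k$ this happens w.h.p.

Now let $k\to\infty$. Take large constants $H$ and $M\gg H$, and put $\epsilon=H^2/M^2$. Let $G'$ have density $1-\epsilon$ with respect to $G$ on $(x_1,\infty)$, and a constant density $1+O(\epsilon)$ on $[0,x_1]$. For small $\epsilon$,

$$x\bar G'(x)\le(1-\epsilon)p\quad\text{for all }x.$$

Since $G'$ is stochastically smaller than $G$, Lemma 7 applies to it with the same $b_0$ and $p$.

Let $Q$ be the cube of radius $(M+6)R$ about a site $o$. Let $E_Q$ be the intersection of the events $E_j$, defined with $G'$, over $|j-o|\le(M+4)R$. It depends only on the strengths in $Q$. Its probability under $G'$ tends to one.

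Suppose that $E_Q$ occurs and that $\sigma=p(1-\epsilon/2)$ is sustained. By (4.16),

$$z\le(1-\epsilon/2)P^2z+C\eta$$

within distance $(M+3)R$ of $o$. Start the random walk with kernel $P^2$ within distance $2R$ of $o$. Iterate the inequality for $\lceil M^2/H\rceil$ steps, or until the walk has moved more than $MR$. By Kolmogorov's inequality, the latter has probability at most $C/H$. Hence

$$\max_{|i-o|\le2R}z(i)\le C(e^{-H/2}+H^{-1}+\eta/\epsilon).$$

For a fixed large $H$, and for $\eta$ small in terms of $\epsilon$, this contradicts (4.16). So $B_n^*\le p(1-\epsilon/2)$ on $E_Q$.

Apply Cauchy–Schwarz to the likelihood ratio on $Q$. Under $G$, for large $n$,

$$\Pr(E_Q)\ge\tfrac12(1+C\epsilon^2)^{-|Q|}\ge\tfrac12\exp(-CH^4M^{d-4}k).$$

Since $d<4$ and $k=O(\log n)$, this exceeds $\frac12n^{-1/2}$ for a large fixed $M$. There are at least $cn/(M^dk)$ disjoint translates of $Q$. W.h.p. one of the corresponding independent events occurs. ∎

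**Proof of Corollary 1.** By Theorem 2, $V_n=\Lambda_T+O_p(N^{1/2}\delta^{41/40})$. In (a) and (b), $k\ge cn^{1-d/8}$ and $\delta\le Cn^{-1/2}\log n$. So $n^{1/2}\delta^{41/40}\to0$, and Theorem 1(a), (b) apply.

If $n/N\to\infty$, then $N^{1/2}\delta\le C(\log n)^\alpha$. Using $\delta\le\gamma$,

$$V_n-\Lambda_T=O_p\big((\log n)^\alpha(\log n/k)^{1/80}\big).\tag{4.24}$$

If $n\ge N^2$, then $\log n\le2d\log T$, and this error is $o_p((\log T)^\alpha)$. If $n\le N^2$, then $k$ is at least a positive power of $n$, and the error tends to zero. Theorem 1(c) and (2.2) now give (c).

Finally, $c_T\ge c(\log n)^{\alpha-1}$. So for $k\ge(\log n)^{82}$ the error in (4.24) is $o_p(c_T)$. This gives (d). ∎

**Proof of Corollary 2.** The first assertion follows from Theorem 3 and from (4.8) and (4.10).

By (2.2), $k/n^{1-d/8}\to\infty$ is equivalent to $n/N\to0$. If this fails, pass to a subsequence along which $T$ tends to some $T_0\in(0,\infty]$. If $T_0$ is finite, $n^{1/2}(\theta-B_n^*)/(\theta\nu)$ converges in law to $T_0^{d/2}\Lambda_{T_0}$, which is not normal. If $T_0=\infty$, Corollary 1(c) or Theorem 3 applies along a further subsequence, and $n^{1/2}(\theta-B_n^*)\to\infty$ in probability. ∎

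## References

[1] Biswas, S., Roy, S. and Ray, P. (2015). Nucleation versus percolation: scaling criterion for failure in disordered solids. *Phys. Rev. E*, **91**, 050105.

[2] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, **30**, 207–216.

[3] Curtin, W. A. (1998). Size scaling of strength in heterogeneous materials. *Phys. Rev. Lett.*, **80**, 1445.

[4] Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer.

[5] Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London A*, **183**, 405–435.

[6] Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, **53**, 281–301.

[7] Franz, S., Parisi, G., Ricci-Tersenghi, F. and Rizzo, T. (2011). Field theory of fluctuations in glasses. *Eur. Phys. J. E*, **34**, 102.

[8] Harlow, D. G. and Phoenix, S. L. (1978). The chain-of-bundles probability model for the strength of fibrous materials I. *J. Composite Mater.*, **12**, 195–214.

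[9] Harlow, D. G., Smith, R. L. and Taylor, H. M. (1983). Lower tail analysis of the distribution of the strength of load-sharing systems. *J. Appl. Prob.*, **20**, 358–367.

[10] Hidalgo, R. C., Moreno, Y., Kun, F. and Herrmann, H. J. (2002). Fracture model with variable range of interaction. *Phys. Rev. E*, **65**, 046148.

[11] Jüngel, A. and Matthes, D. (2008). The Derrida–Lebowitz–Speer–Spohn equation: existence, nonuniqueness, and decay rates of the solutions. *SIAM J. Math. Anal.*, **39**, 1996–2015.

[12] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, **32**, 111–131.

[13] Kuo, C. C. and Phoenix, S. L. (1987). Recursions and limit theorems for the strength and lifetime distributions of a fibrous composite. *J. Appl. Prob.*, **24**, 137–159.

[14] Mitidieri, E. and Pohozaev, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.*, **234**.

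[15] Nandi, S. K., Biroli, G. and Tarjus, G. (2016). Spinodals with disorder: from avalanches in random magnets to glassy dynamics. *Phys. Rev. Lett.*, **116**, 145701.

[16] Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Prob.*, **46**, 1441–1454.

[17] Phoenix, S. L. and Taylor, H. M. (1973). The asymptotic strength distribution of a general fiber bundle. *Adv. Appl. Prob.*, **5**, 200–216.

[18] Rizzo, T. (2014). Long-wavelength fluctuations lead to a model of the glass crossover. *Europhys. Lett.*, **106**, 56003.

[19] Sen, P. K., Bhattacharyya, B. B. and Suh, M. W. (1973). Limiting behavior of the extremum of certain sample functions. *Ann. Statist.*, **1**, 297–311.

[20] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

[21] Smith, R. L. (1982). The asymptotic distribution of the strength of a series-parallel system with equal load-sharing. *Ann. Prob.*, **10**, 137–171.

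[22] Zhou, Z. and Sen, P. K. (2011). Limiting behavior of extrema of certain conditional sample functions. Preprint.
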